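# Federated estimation of entropy from short summaries of local datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ clients holds $m$ independent samples from an unknown distribution on $k$ symbols and may send $b$ bits to a server, which must estimate the Shannon entropy to within $\varepsilon$. We show that, up to logarithmic factors, one-round protocols with shared randomness need exactly
$$1+\frac{k}{m\varepsilon}+\frac1{m\varepsilon^2}+\frac{\min\{1,k/m\}^2}{\varepsilon^2\min\{b,\,2^bm/k\}}$$
clients, for all $k,m,b$ and all $\varepsilon\le1/48$. It follows that the message length needed to match a centralized estimator is not monotone in the local sample size: it peaks at $m=k$. For $\varepsilon\ge k^{-1/2}\min\{1,k/m\}$, we also show that sequential interaction saves at most a factor $(k/\varepsilon)^{o(1)}$.

## I. Introduction

Data for statistical analysis is often spread over many devices, each with a modest local dataset and a narrow uplink. The analyst often wants only one number describing the population. Shannon entropy is a basic example, since it measures diversity and underlies mutual information and KL divergence.

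With all data in one place, about $k/\varepsilon+1/\varepsilon^2$ samples are necessary and sufficient, ignoring logarithms [1]–[3]. There are two obvious federated approaches. Clients can send entropy estimates for the server to average. This is cheap, but averaging does not remove the bias caused by symbols that are rare on every device. Alternatively, each client can send its data, or a linear sketch of about $1/\varepsilon^2$ bits [4]. This removes the bias at a much higher cost.

In this paper, we determine the tradeoff between these extremes. The corresponding question for learning the whole distribution was studied in [7], but to our knowledge it has remained open for entropy. The difficulty for lower bounds is that a client with many samples can compute nonlinear statistics, such as collision counts, in which one bit summarizes the entire alphabet.

Our contributions are the following.

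- We give a one-round protocol, ProbeEnt, that corrects the bias of local estimates by following a few publicly sampled symbols across clients (Theorem IV.4).
- We prove that it is optimal among one-round protocols, up to logarithmic factors, in every parameter regime (Theorem V.1). Matching the centralized sample size takes about $1+\min\{1/\varepsilon,k\}\cdot\min\{m/k,k/m\}$ bits per client.
- We extend the lower bound to sequential protocols, with a subpolynomial loss, in the accuracy range stated in the abstract (Theorem V.3).

## II. Related Work

Learning and testing under communication constraints are well studied with one sample per client [5], [6], and have also been studied with several [7], [8]. For $m=1$ and $2^b\le k$, distributed simulation [5] estimates entropy with $O(k/2^b)$ times the centralized sample size. Woodruff and Zhang [9] prove communication lower bounds for the empirical entropy of adversarially distributed data, which do not apply to i.i.d. samples. Locally private entropy estimation is treated in [10], [11].

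The closest results concern streaming. Following [12], [13], Lyu and Huang [14] determined the sample complexity of entropy estimation with bounded memory. Passing their memory state from client to client gives a sequential protocol with communication term $k/(mb\varepsilon^2)$, once $b$ is a large enough multiple of $\log(k/\varepsilon)$. We improve this term by a factor $\max\{m/k,k/m\}$, up to logarithms, and use no interaction. Streaming lower bounds do not transfer, because our clients and server have unlimited memory.

Our protocol uses several known techniques. Biswas, Cormode, Maple and Scott [15] estimate KL divergence with disjoint batches of clients that report only on publicly sampled symbols, applying the nonlinear step after aggregation. We use this design for the bias correction. Our local statistic is of Grassberger's type [16]. Expressing entropy through expected numbers of distinct symbols is due to Zhang [17], and [14] evaluates that expression on dyadic scales, as in multilevel Monte Carlo [18]. Non-interactive localization followed by refinement appears in [19].

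Our lower bounds use moment matching [1], [3], Fisher information bounds for quantized data [6], contraction of relative entropy under Poisson thinning [20], and the second-moment argument of O'Donnell and Servedio for decision trees [21].

**Table I: Main notation**

| Symbol | Meaning |
|---|---|
| $k,\ \varepsilon$ | Alphabet size, additive error |
| $n,\ m,\ b$ | Number of clients, samples per client, bits per client |
| $\Gamma,\ \ell$ | $k/\varepsilon$ and $\ln\Gamma$ |
| $\kappa$ | $\min\{1,k/m\}$ |
| $\beta$ | $\min\{b,2^bm/k\}$, which equals $\min\{b,2^b\kappa m/k\}$ |
| $n_0$ | $1+k/(m\varepsilon)+1/(m\varepsilon^2)$ |
| $n_\star$ | $n_0+\kappa^2/(\beta\varepsilon^2)$ |

## III. Preliminaries and Background

### A. Entropy estimation

For a distribution $p$ on $[k]$, let $H(p)=-\sum_ip_i\ln p_i$. Throughout, $k\ge2$ and $m,b\ge1$ are integers and $0<\varepsilon\le1/48$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides fixed powers of $\ell$. For a vector $v$, $\mathrm{Poi}(v)$ has independent Poisson coordinates with means $v_i$.

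**Fact III.1** ([1]–[3]; see [14, Theorem 1.2] for this form). Estimating $H(p)$ to within $\varepsilon$ with probability $2/3$ for every $p$ requires $\Omega(k/(\varepsilon\ln k)+\ln^2k/\varepsilon^2)$ samples.

### B. Federated protocols

**Definition III.1.** Each of $n$ clients holds $m$ samples, all independent with law $p$, and sends one $b$-bit message. Public and private randomness are allowed. In a *one-round* protocol, no client sees another's message. In a *sequential* protocol, each client sees all earlier messages. For every $p$, the server's output must be within $\varepsilon$ of $H(p)$ with probability at least $2/3$. We write $n_{\rm one}$ and $n_{\rm seq}$ for the least feasible $n$ in the two models.

Fact III.1 gives $n_{\rm one}\ge n_{\rm seq}=\tilde\Omega(n_0)$. Since $\beta\ge\kappa m/k$,
$$\frac{\kappa^2}{\beta\varepsilon^2}\le\frac{\kappa k}{m\varepsilon^2}\le\min\{\kappa/\varepsilon,k\}\,n_0,\qquad n_\star\le4\Gamma^2. \tag{1}$$

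We may assume $m\le\Gamma^2$, because $n_\star=O(1)$ once $m\ge k/\varepsilon^2$ and clients can discard samples. We may also assume that $\Gamma$ exceeds a large constant. For the upper bound this is arranged by decreasing $\varepsilon$, and for bounded $\Gamma$ the lower bounds are trivial.

### C. Information in a short message

**Fact III.2.** Let $\xi_1,\dots,\xi_d$ be independent, centered, complex random variables, and let $Y$ take at most $2^b$ values. For every $A>0$,
$$\sum_i\mathbb E\big|\mathbb E[\xi_i\mid Y]\big|^2\le\min\Big\{2^b\max_i\mathbb E|\xi_i|^2,\ \ 4A^2b+2\sum_i\mathbb E\big[|\xi_i|^2\mathbf 1_{|\xi_i|>A}\big]\Big\}.$$

*Proof.* Bessel's inequality gives $\sum_i|\mathbb E[\xi_i\mathbf 1_{Y=y}]|^2\le\Pr(Y=y)\max_i\mathbb E|\xi_i|^2$. Dividing by $\Pr(Y=y)$ and summing proves the first bound.

For the second, let $\xi_i'=\xi_i\mathbf 1_{|\xi_i|\le A}$. Pinsker's inequality gives $\operatorname{Var}\mathbb E[\xi_i'\mid Y]\le2A^2I(\xi_i;Y)$, and independence gives $\sum_iI(\xi_i;Y)\le b$. Also $\operatorname{Var}\mathbb E[\xi_i-\xi_i'\mid Y]\le\mathbb E|\xi_i-\xi_i'|^2$. Combine these using $|u+v|^2\le2|u|^2+2|v|^2$. ∎

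## IV. One-Round Estimator of Entropy

*Overview of ProbeEnt.* We split the entropy into a term that one client can estimate without bias and a correction for symbols that one client is likely to miss. Some clients send one bit about the first term. The others form batches, and each batch reports whether it has seen a few publicly sampled symbols.

Let $F(s)=\sum_i(1-e^{-sp_i})$, so that $F(s)\le\min\{s,k\}$. Write $h_j=\sum_{1\le l\le j}1/l$, and let $\gamma_E$ be Euler's constant. For $N\sim\mathrm{Poi}(tp)$, define $U_t=\frac1t\sum_iN_ih_{N_i}$.

**Fact IV.1.** For every $t>0$,
$$H(p)=\ln t+\gamma_E-\mathbb EU_t+\int_t^\infty\frac{F(s)}{s^2}\,ds. \tag{2}$$
Moreover, $1\le\mathbb EU_t\le1+t/2$.

*Proof.* For a scalar $N\sim\mathrm{Poi}(x)$, we have $\frac{d}{dx}\mathbb Eh_N=\mathbb E\frac1{N+1}=\frac{1-e^{-x}}x$. Hence $\mathbb Eh_N=\ln x+\gamma_E+\int_x^\infty e^{-s}ds/s$. Integrating by parts,
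$$\mathbb E[Nh_N]=x\,\mathbb Eh_{N+1}=x\ln x+\gamma_Ex+x\int_x^\infty\frac{1-e^{-s}}{s^2}\,ds.$$
Set $x=tp_i$, divide by $t$ and sum over $i$. The last claim follows from $N\le Nh_N\le N+N(N-1)/2$. ∎

Suppose $m\ge60\ell$, and put $t_0=m/2$. A client can assign its samples to the ticks of a private unit-rate Poisson clock on $[0,t_0]$. It runs out of samples with probability at most $e^{-m/6}\le\Gamma^{-10}$. Up to this error, it sees each symbol $i$ arrive as an independent Poisson process of rate $p_i$. Smaller $m$ is handled in Remark 1. The longer proofs appear in the appendix.

### A. Baseline: averaging local estimates

One bit per client is enough to average the local statistic, even without interaction.

**Lemma IV.2.** For $m\ge60\ell$, a one-round protocol with $\tilde O(1+1/(m\varepsilon^2))$ clients, each sending one bit, estimates $\mathbb EU_{t_0}$ to within $2\varepsilon$ with probability at least $0.99$.

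This baseline omits the integral in (2). If $m\ge k$ and $k-1$ symbols have mass $1/m$, the omission causes a bias of $\Omega(k/m)$, however many clients take part.

### B. ProbeEnt with sampled symbols

Set
$$a=\max\Big\{1,\Big\lfloor\frac b{\log_2(k+1)}\Big\rfloor\Big\},\qquad R=\min\Big\{k,\ 2^b-1,\ \Big\lceil\frac{ak}{16\kappa m}\Big\rceil\Big\}.$$
Partition $[k]$ into blocks $B_1,\dots,B_R$ with sizes between $k/(2R)$ and $2k/R$. A list of at most $a$ block indices fits in one message, since $(R+1)^a\le2^b$.

The *scales* are the values $t\in\{2t_0,4t_0,\dots\}$ with $t<2k/\varepsilon$. At scale $t$ we estimate $I_t=\int_{t/2}^tF(s)s^{-2}ds$.

**Algorithm 1: ProbeEnt**

1. Obtain an estimate $\hat U$ of $\mathbb EU_{t_0}$ from Lemma IV.2.
2. For each scale $t$, set $T=t/t_0$ and $Q=\lceil\ell\kappa k/(Rt\varepsilon^2)\rceil$. Form $4Q+\lceil80\ell\rceil$ batches of $2T$ fresh clients.
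3. For each batch and block $j$, publicly and independently draw a uniform symbol $i_j\in B_j$ and a time $s_j\in[t/2,t]$ with density $t/s^2$.
4. *Client side.* Block $j$ *hits* a client if $i_j$ arrives there during $[0,s_j/T]$. The client lists the first $a$ blocks that hit it, or all of them if there are fewer.
5. *Server side.* Call a client *informative for $j$* if fewer than $a$ blocks before $j$ hit it. Select the first $Q$ batches with at least $T$ such clients, and the first $T$ such clients in each. Let $Z_{j,q}$ indicate that block $j$ hits some selected client of the $q$th selected batch.
6. Set $\hat I_t=\frac1{tQ}\sum_j|B_j|\sum_qZ_{j,q}$, and output $\ln t_0+\gamma_E-\hat U+\sum_t\hat I_t$.

A message determines whether its sender is informative for $j$ and, if so, whether $j$ hits it. Reporting in a fixed order ensures that truncating the list introduces no bias.

*Remark 1.* If $m<60\ell$, each client keeps one sample. This changes $n_\star$ by a factor at most $m^2$, so we take $m=\kappa=1$. Set $t_0=\varepsilon$ and $\hat U=1$, which is accurate by Fact IV.1. At scale $t$, assign clients to the ticks of a public unit-rate Poisson clock on $Q$ windows of length $t$. Draw $(i_j,s_j)$ afresh for each window. Each client reports the block $j$, if any, for which $i_j$ equals its sample. Let $Z_{j,q}$ indicate that $i_j$ arrives in the first $s_j$ time units of window $q$.

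**Accuracy analysis.**

**Lemma IV.3.** Except with probability $O(\Gamma^{-6})$, the $\hat I_t$ coincide with independent unbiased estimators of the $I_t$, each of variance at most $2\varepsilon^2/\ell$.

There are $O(\ell)$ scales, and the part of the integral beyond $k/\varepsilon$ is at most $\varepsilon$. By (2), the two lemmas and Chebyshev's inequality, the error is $O(\varepsilon)$ with probability at least $0.9$.

**Complexity analysis.** Scale $t$ uses $O((t/m)(Q+\ell))$ clients. In Remark 1, $O(Qt+\ell)$ clients suffice except with probability $\Gamma^{-10}$. The total over all scales is $\tilde O\big(1+\frac k{m\varepsilon}+\frac{\kappa k}{mR\varepsilon^2}\big)$, and
$$\frac{\kappa k}{mR}\le\frac\kappa m+\frac{2\kappa k}{m2^b}+\frac{16\kappa^2}a=\tilde O\Big(\frac1m+\frac{\kappa^2}\beta\Big).$$
Rescaling $\varepsilon$ by a constant proves the following.

**Theorem IV.4.** $n_{\rm one}=\tilde O(n_\star)$.

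## V. Analysis of the Optimal Number of Clients

We now show that ProbeEnt cannot be improved beyond logarithmic factors.

**Theorem V.1.** $n_{\rm one}=\tilde\Theta(n_\star)$.

The proof moves the probabilities of rare symbols along a path that changes the entropy but preserves $\Theta(\log k)$ moments in expectation. A client's data then says almost nothing about the direction in which each symbol is moving. Its message therefore cannot add up evidence coherently across symbols.

**Corollary V.2.** Let $b_\star=\min\{1/\varepsilon,k\}\cdot\min\{m/k,k/m\}$. One-round protocols with $\tilde O(n_0)$ clients exist for some $b=\tilde O(1+b_\star)$, and require $b=\tilde\Omega(b_\star)$.

*Proof.* The ratio of $\kappa^2/\varepsilon^2$ to $n_0-1$ is $\kappa^2m/(k\varepsilon+1)=\Theta(b_\star)$. For sufficiency, take $b\ge b_\star+\log_2k$. For necessity, apply Theorem V.1, noting that $b_\star>1$ implies $n_0\ge2$. ∎

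For example, when $m\le k\le1/\varepsilon$, clients must essentially send their whole datasets to match the centralized sample size.

With interaction, later clients can learn from earlier messages which way a symbol is moving, so a different argument is needed.

**Theorem V.3.** For every $\delta>0$ there is $c_\delta>0$ such that
$$n_{\rm seq}\ge c_\delta\,\Gamma^{-\delta}\Big(n_0+\frac{\min\{\kappa^2/\varepsilon^2,k\}}\beta\Big).$$
In particular, $n_{\rm seq}=n_\star\Gamma^{\pm o(1)}$ whenever $\varepsilon\ge\kappa/\sqrt k$.

The proof shows that any sequential protocol behaves as if it had inspected only about $n\beta$ symbols. Which symbols a message is sensitive to can depend on the unknown distribution. We identify them using a few auxiliary datasets, which are too small to reveal any high moment.

## VI. Concluding Remarks

We have determined, up to logarithmic factors, how the number of clients, the local sample size and the message length trade off in one-round entropy estimation. Local estimates together with reports on sampled symbols are optimal throughout. Our results do not determine the logarithmic factors, or the sequential complexity when $\varepsilon<\kappa/\sqrt k$. They also do not cover protocols in which a client speaks more than once.

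## References

[1] G. Valiant and P. Valiant, "Estimating the unseen: an n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs," *STOC*, 2011.

[2] J. Jiao, K. Venkat, Y. Han and T. Weissman, "Minimax estimation of functionals of discrete distributions," *IEEE Trans. Inf. Theory*, 2015.

[3] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, 2016.

[4] N. Harvey, J. Nelson and K. Onak, "Sketching and streaming entropy via approximation theory," *FOCS*, 2008.

[5] J. Acharya, C. Canonne and H. Tyagi, "Distributed simulation and distributed inference," arXiv:1804.06952, 2018.

[6] L. Barnes, Y. Han and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *JMLR*, 2020.

[7] J. Acharya, C. Canonne, Y. Liu, Z. Sun and H. Tyagi, "Distributed estimation with multiple samples per user: sharp rates and phase transition," *NeurIPS*, 2021.

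[8] I. Diakonikolas, T. Gouleakis, D. Kane and S. Rao, "Communication and memory efficient testing of discrete distributions," *COLT*, 2019.

[9] D. Woodruff and Q. Zhang, "Tight bounds for distributed functional monitoring," *STOC*, 2012.

[10] G. Bravo-Hermsdorff et al., "Private and communication-efficient algorithms for entropy estimation," *NeurIPS*, 2022.

[11] Y. Issartel, "Functional estimation under local differential privacy: general lower bounds and applications to entropy and power sums," arXiv:2611.25063, 2026.

[12] J. Acharya, S. Bhadane, P. Indyk and Z. Sun, "Estimating entropy of distributions in constant space," *NeurIPS*, 2019.

[13] M. Aliakbarpour, A. McGregor, J. Nelson and E. Waingarten, "Estimation of entropy in constant space with improved sample complexity," *NeurIPS*, 2022.

[14] Z. Lyu and Z. Huang, "Optimal sample complexity for streaming entropy estimation," arXiv:2612.32352, 2026.

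[15] S. Biswas, G. Cormode, C. Maple and M. Scott, "Federated and differentially private estimation of KL divergence," arXiv:2411.16478, 2024.

[16] P. Grassberger, "Finite sample corrections to entropy and dimension estimates," *Physics Letters A*, 1988.

[17] Z. Zhang, "Entropy estimation in Turing's perspective," *Neural Computation*, 2012.

[18] M. Giles, "Multilevel Monte Carlo path simulation," *Operations Research*, 2008.

[19] T. Cai and H. Wei, "Distributed Gaussian mean estimation under communication constraints: optimal rates and communication-efficient algorithms," *JMLR*, 2024.

[20] Y. Yu, "Monotonic convergence in an information-theoretic law of small numbers," *IEEE Trans. Inf. Theory*, 2009.

[21] R. O'Donnell and R. Servedio, "Learning monotone decision trees in polynomial time," *SIAM J. Comput.*, 2007.

## Appendix: Additional Proofs

### A. Proof of Lemma IV.2

Write $U=U_{t_0}$, and let $M$ be the number of clock ticks. While $M\le m$, adding, removing or replacing a sample changes $U$ by $O(\ell/m)$. Apply McDiarmid's inequality to the first $\lfloor t_0\rfloor$ samples and a Poisson tail bound to $M$. Except with probability $O(\Gamma^{-10})$, $U$ lies in a fixed interval $I\subseteq[0,A]$ of length at most $\Delta$. The interval is unknown, but $A=O(\ell)$ and $\Delta=O(\ell^{3/2}/\sqrt m)$ are known.

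Since $U\le M^2/t_0$, we have $\mathbb EU^2=O(\Gamma^4)$. By Cauchy–Schwarz, clipping $U$ to $I$ changes its mean by $O(\Gamma^{-3})\le\varepsilon$. After a union bound over clients, we may analyze the protocol with $U$ clipped.

Let $w_j=4A2^{-j}$ for $j=0,\dots,j_*$, where $j_*$ is the first index with $w_{j_*}<32\Delta$. Put $\alpha=\min\{1,\varepsilon/\Delta\}/32$. For each $j$ and each shift $o\in\{0,1/2\}$, use a group of $O(\ell/\alpha^2)$ clients. Each sends a bit whose mean is the fractional part of $U/w_j+o$. By Hoeffding's inequality, with probability $1-O(\Gamma^{-1})$ all group averages are within $\alpha$ of their expectations.

Suppose the server knows an interval of length $w_j/4$ containing $I$, as it does for $j=0$. For one of the two shifts, the fractional part is affine on that interval, with slope $1/w_j$. Inverting it gives $\mathbb EU$ to within $\alpha w_j$. If $j<j_*$, this locates $I$ in an interval of length $w_j/16+2\Delta\le w_{j+1}/4$. At $j=j_*$, the error is at most $32\alpha\Delta\le\varepsilon$. Only the decoding is adaptive, so the protocol has one round. ∎

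### B. Proof of Lemma IV.3

Let $m\ge60\ell$. Consider an idealized run with infinitely many batches, in which no client runs out of samples.

If $R=1$, every client is informative. If $R\ge2$, then $R\le ak/(8\kappa m)$, so the expected number of blocks hitting a client is at most
$$\frac{2R}kF(t_0)\le\frac{2R\kappa m}k\le\frac a4.$$
A client therefore has $a$ or more hits with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ a batch has $T$ clients that are informative for every block. Batches are independent, so the first $4Q+\lceil80\ell\rceil$ include $Q$ such batches except with probability $\Gamma^{-10}$. A union bound over the scales and the $\tilde O(\Gamma^2)$ clients shows that the real and idealized runs agree as claimed.

Let $\mathcal D_j$ consist of all public draws for block $j$ and all arrivals of symbols in $B_j$. The $\mathcal D_j$ are independent. The selection of batches and clients for block $j$ depends only on $\mathcal D_1,\dots,\mathcal D_{j-1}$. Conditionally on these, $Z_{j,1},\dots,Z_{j,Q}$ are independent Bernoulli variables with mean
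$$\frac t{|B_j|}\sum_{i\in B_j}\int_{t/2}^t\frac{1-e^{-sp_i}}{s^2}\,ds\ \le\ \frac1{|B_j|}\sum_{i\in B_j}(1-e^{-tp_i}).$$
This law does not depend on the conditioning, so all the $Z_{j,q}$ are independent. In the setting of Remark 1, they have the same joint law directly. Thus $\mathbb E\hat I_t=I_t$. Since $F(t)\le\kappa t$ at every scale,
$$\operatorname{Var}\hat I_t\le\frac{2kF(t)}{Rt^2Q}\le\frac{2\varepsilon^2}\ell.$$
Different scales use independent clients and draws. ∎

### C. Reduction to Poisson counts

Both lower bounds use the following setup. Take a correct protocol with $n\le4\Gamma^2$, since otherwise (1) leaves nothing to prove. For a parameter $\lambda_0\in[1/\Gamma,1]$, set
$$d=k-1,\qquad\lambda=\frac{\lambda_0\kappa m}k,\qquad\eta=\frac{\lambda}{60\ell m}=\frac{\lambda_0\kappa}{60\ell k}.$$
Note that $\lambda\le\lambda_0$ and $\lambda\le\min\{b,\lambda2^b\}\le\beta$.

For $\theta\in[1,1/\lambda_0]^d$, give each client counts $N\sim\mathrm{Poi}(\lambda\theta)$ of the first $d$ symbols. It privately adds $\mathrm{Poi}(60\ell m)$ copies of symbol $k$, shuffles, and runs the protocol on the first $m$ items. Except with probability $\Gamma^{-7}$, there are enough items. They are then i.i.d. from
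$$p^\theta=\frac{(\eta\theta_1,\dots,\eta\theta_d,1)}{1+w},\qquad w=\eta\sum_i\theta_i\le1.$$
Each message is now drawn from a channel $W(\cdot\mid N)$ with at most $2^b$ outputs. The protocol estimates $H(p^\theta)$ to within $\varepsilon$ with probability at least $0.65$.

Let $\bar\theta=\frac1d\sum_i\theta_i$ and $G(\theta)=\frac1d\sum_i\theta_i\ln\theta_i$. Then
$$H(p^\theta)=\ln(1+w)+\frac{w\ln(1/\eta)-\eta d\,G(\theta)}{1+w}.$$
The derivative of this expression in $G$ has magnitude at least $\eta d/2$, and its derivative in $w$ is $O(\ell)$. Hence
$$|H(p^\theta)-H(p^{\theta'})|\ge\eta d\Big(\tfrac12|G(\theta)-G(\theta')|-O(\ell)\,|\bar\theta-\bar\theta'|\Big). \tag{3}$$

We will split off an independent summand $N^0\sim\mathrm{Poi}(\lambda\mathbf 1)$ from $N$. Replacing $\theta_i$ by $\theta_i+z$, for $z\ge-1$, is the same as reweighting by $1+\xi_z(N_i^0)$, where
$$\xi_z(j)=(1+z)^je^{-\lambda z}-1. \tag{4}$$
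For all complex $z$, we have $\mathbb E\xi_z(N_i^0)=0$ and $\mathbb E|\xi_z(N_i^0)|^2=e^{\lambda|z|^2}-1$.

### D. Proof of Theorem V.1

By Theorem IV.4 and Fact III.1, it remains to prove $n=\tilde\Omega(\kappa^2/(\beta\varepsilon^2))$. Let
$$L=\lceil\log_2k\rceil+2,\qquad\lambda_0=\frac1{32L^2},\qquad S=\Big\lfloor\frac{\eta d}{3L\varepsilon}\Big\rfloor.$$
If $S=0$, or $k\le C\ell^8$ for a large constant $C$, the claim follows from (1) and Fact III.1. Assume neither holds. Then $S=\tilde\Theta(\kappa/\varepsilon)$.

*Step 1: a path that preserves moments.* Put $\varrho=1-1/L$ and
$$f(\alpha)=2L^2(1+\varrho^2-2\varrho\cos\alpha)\in[2,8L^2].$$
Draw $J_1,\dots,J_d$ independently and uniformly from $\{0,\dots,L-1\}$. For $\omega\in[0,\pi]$, set $\theta_i^\omega=f((\omega+2\pi J_i)/L)$. A dot denotes differentiation in $\omega$.

Averaging over $J_i$ removes all frequencies not divisible by $L$. So the first $L-1$ moments of $\theta_i^\omega$ do not depend on $\omega$, and
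$$\mathbb E[\dot\theta_i\theta_i^q]=0\quad(0\le q\le L-2),\qquad|\dot\theta_i|\le4L. \tag{5}$$

*Step 2: the entropy changes.* We have $\ln f(\alpha)=\ln(2L^2)-2\sum_{j\ge1}\varrho^j\cos(j\alpha)/j$. For $j\ge2$, the coefficient of $\cos j\alpha$ in $f\ln f$ is therefore
$$c_j=4L^2\varrho^j\Big(\frac1{j(j-1)}-\frac{\varrho^2}{j(j+1)}\Big)\ge\frac{8L^2\varrho^j}{j^3}.$$
Consequently $\mathbb EG(\theta^0)-\mathbb EG(\theta^\pi)=2\sum_{j\text{ odd}}c_{jL}\ge4/L$. Cut $[0,\pi]$ into $S$ equal intervals. For one of them, say $[\omega_0,\omega_1]$, the value $\mathbb EG$ changes by at least $4/(LS)$, while $\mathbb E\bar\theta$ does not change.

The increments of $G$ and $\bar\theta$ across this interval are averages of $d$ independent terms of size $O(\ell^2/S)$. With probability $0.99$ over $J$, both are within $O(\ell^2/(S\sqrt d))$ of their means. Since $k>C\ell^8$, (3) then separates the two entropies by at least $\eta d/(LS)\ge3\varepsilon$.

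A server that is also told $J$ thus distinguishes $\omega_0$ from $\omega_1$ with advantage at least $1/4$. Fix public coins that preserve this advantage. Let $\mathcal I(\omega)$ be the Fisher information in $J$ and all the messages. Total variation is at most $\frac12\int_{\omega_0}^{\omega_1}\sqrt{\mathcal I(\omega)}\,d\omega$, so
$$\sup_\omega\mathcal I(\omega)=\Omega(S^2). \tag{6}$$

*Step 3: one message carries little information.* The law of $J$ does not depend on $\omega$, and the messages are independent given $J$. So $\mathcal I$ is a sum over clients.

For one client, write $N=N^0+\nu$ with $\nu\sim\mathrm{Poi}(\lambda(\theta-\mathbf 1))$, and let $Y$ be its message. Put $\xi=N^0-\lambda\mathbf 1$ and $\zeta=\mathbb E[\xi\mid Y,\nu]$. By (4), the score is $\mathbb E[\langle\dot\theta,\xi\rangle\mid Y,J]$.

Given $\nu$, the $J_i$ are independent of each other and of $(N^0,Y)$. Let $v_i=\mathbb E[\dot\theta_i\mid\nu_i]$. Two applications of Jensen's inequality bound the client's contribution by
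$$\mathbb E\langle\dot\theta,\zeta\rangle^2\le16L^2\,\mathbb E\|\zeta\|^2+\mathbb E\langle v,\zeta\rangle^2\le16L^2\,\mathbb E\|\zeta\|^2+\lambda\,\mathbb E\|v\|^2. \tag{7}$$

Apply Fact III.2 conditionally on $\nu$, with $A=10\ell$. Since $\lambda\le1$, each tail term is at most $\sum_{j>A}j^2/j!\le1/k$. This gives $\mathbb E\|\zeta\|^2=O(\ell^2\beta)$.

For the last term in (7), let $y=\lambda(\theta_i-1)\le1/4$, and expand $e^{-y}y^j/j!$ in powers of $y$. By (5), powers below $L-1$ contribute nothing. Hence
$$\mathbb E|v_i|=\sum_{j\ge0}\Big|\mathbb E\Big[\dot\theta_i\frac{e^{-y}y^j}{j!}\Big]\Big|\le4L\sum_{q\ge L-1}\frac{2^{-q}}{q!}\le\frac{4L}k.$$
As $|v_i|\le4L$, we obtain $\mathbb E\|v\|^2\le16L^2$. Thus $\mathcal I(\omega)=O(n\ell^4\beta)$, and (6) gives $n=\tilde\Omega(S^2/\beta)$. ∎

### E. A smoothing lemma

The next lemma shows that one auxiliary dataset detects a large expectation with constant probability.

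**Lemma A.1.** Let $1/\gamma\ge\ln n$ be a positive integer, let $x\in[0,\gamma]^d$, and let $\Psi:\mathbb N^d\to[0,n]$. Let $N^1\sim\mathrm{Poi}(\lambda\mathbf 1)$ and $\nu\sim\mathrm{Poi}(\lambda x)$ be independent, and put $V(\nu)=\mathbb E_{N^1}\Psi(N^1+\nu)$. If $\mathbb EV\ge4$, then $\Pr(V(\nu)>1)\ge1/140$.

*Proof.* Tilt the law of $N=N^1+\nu$ by the density $\Psi(N)/\mathbb EV$. The relative entropy of the tilted law is at most $\ln n$.

Assign each item of $N$ uniformly to one of $1/\gamma$ parts. The parts are i.i.d. under the original law and exchangeable under the tilted one. Relative entropy with respect to a product law is superadditive, so that of the first part is at most $\gamma\ln n\le1$.

Retain each copy of symbol $i$ in the first part with probability $x_i/(\gamma(1+x_i))\le1$. The result has the same joint law with $N$ as $\nu$ does. Its tilted density is $\rho=V(\nu)/\mathbb EV$, so data processing gives $\mathbb E[\rho\ln\rho]\le1$.

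Hence $\mathbb E[\rho\mathbf 1_{\rho>e^4}]\le(1+1/e)/4<0.35$. Also $\mathbb E[\rho\mathbf 1_{\rho\le1/4}]\le1/4$. Since $\mathbb E\rho=1$, we obtain $\Pr(\rho>1/4)\ge0.4e^{-4}>1/140$. ∎

### F. Proof of Theorem V.3

Fix an integer $D\ge\max\{2,5/\delta\}$. We may assume that $\Gamma$ is large in terms of $D$. In this proof, constants and the exponents hidden by $\tilde O,\tilde\Omega$ may depend on $D$. Set
$$\lambda_0=\Gamma^{-2/D},\quad r=\Gamma^{1/(4D^2)},\quad L=16D^2,\quad\gamma=1/\lceil3\ell\rceil,\quad K=\lceil1200\ell\rceil.$$

*Step 1: the priors.* Let $\mu$ be the law of $\gamma B/L$ for $B\sim\mathrm{Bin}(L,1/2)$, and put $\sigma(\gamma j/L)=(-1)^j$. For smooth $f$, the finite-difference formula gives $\int f\sigma\,d\mu=(-\gamma/(2L))^Lf^{(L)}(y)$ for some $y\in[0,\gamma]$. Hence $\sigma\,d\mu$ annihilates polynomials of degree below $L$, while
$$g:=\Big|\int(2+x)\ln(2+x)\,\sigma(x)\,d\mu(x)\Big|=\tilde\Omega(1).$$

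For $u\in[0,1/2]$, draw $x_1,\dots,x_d$ independently from $(1+u\sigma)\mu$, and set $\theta_i=2+x_i$. The mean of $\bar\theta$ does not depend on $u$, and the mean of $G(\theta)$ moves by $ug$. With probability $0.99$, both are within $O(d^{-1/2})$ of their means. Call such $\theta$ typical for $u$. For a large constant $C$, let
$$u_*=\frac Cg\Big(\frac\varepsilon{\eta d}+\frac\ell{\sqrt d}\Big)=\frac{\tilde O(\Gamma^{2/D})}{\min\{\kappa/\varepsilon,\sqrt k\}}.$$

If $u_*>1/2$, then $\min\{\kappa/\varepsilon,k\}=\tilde O(\Gamma^{4/D})$, and the theorem follows from (1) and Fact III.1. Otherwise, (3) shows that vectors typical for $0$ and for $u_*$ have entropies at least $3\varepsilon$ apart. After fixing the public coins, we obtain a test $\phi(Y)\in[0,1]$ on the transcript $Y=(Y_1,\dots,Y_n)$ with
$$|\mathbb E_{u_*}\phi-\mathbb E_0\phi|\ge1/4. \tag{8}$$

*Step 2: sensitivity to one symbol.* For a channel $W$ and $v\in\mathbb N^d$, draw $Y'\sim W(\cdot\mid N^0+v)$. Let $\psi_i^W(v)$ be the average of $\mathbb E|\mathbb E[\xi_z(N_i^0)\mid Y']|^2$ over the circle $|z|=2r$.

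Each function $z\mapsto\mathbb E[\xi_z(N_i^0)\mid Y'=y]$ is entire and vanishes at $0$. Parseval's identity and Cauchy–Schwarz on its Taylor coefficients give
$$\mathbb E\big|\mathbb E[\xi_z(N_i^0)\mid Y']\big|^2\le\psi_i^W(v)\qquad(|z|\le r). \tag{9}$$

On $|z|=2r$, we have $\mathbb E|\xi_z|^2\le8\lambda r^2\le1$ and $|\xi_z(j)|\le3(3r)^j$. Apply Fact III.2 with $A=3(3r)^D$. Since $9r^2\lambda\le\Gamma^{-1/D}$, each tail term is at most $9\sum_{j>D}(9r^2\lambda)^j/j!\le9/\Gamma$. Thus, for all $W$ and $v$,
$$\psi_i^W(v)\le1,\qquad\sum_i\psi_i^W(v)\le\Lambda,\quad\text{where }\Lambda=O(\Gamma^{1/(2D)}\beta). \tag{10}$$

*Step 3: exposed symbols.* Let $W_t$ be the channel of client $t$, which is determined by $Y_{<t}$. With $N^1\sim\mathrm{Poi}(\lambda\mathbf 1)$, define
$$V_{t,i}(v)=\sum_{s\le t}\mathbb E_{N^1}\psi_i^{W_s}(N^1+v).$$
For the analysis only, draw $\nu^1,\dots,\nu^K\sim\mathrm{Poi}(\lambda x)$, independent of each other and of $Y$ given $x$. Put
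$$\tau_i=\max\Big\{0\le t\le n:\ \sum_{j\le K}V_{t,i}(\nu^j)\le1\Big\}.$$
For fixed auxiliary data, $\tau_i$ is a stopping time, because $V_{t+1,i}$ is determined by $Y_{\le t}$. Call $i$ *exposed* if $\tau_i<n$. By (10), at most $Kn\Lambda$ symbols are exposed.

Let $\chi_i=\sigma(x_i)/(1+u\sigma(x_i))$ be the score of $x_i$, so that $|\chi_i|\le2$. Let $\mathcal O_i=(x_{-i},\nu^1,\dots,\nu^K,Y_{\le\tau_i})$. We claim that
$$\mathbb E_u\big|\mathbb E_u[\chi_i\mid\mathcal O_i]\big|=O(\Gamma^{-4}). \tag{11}$$

*Step 4: proof of (11).* Fix $x_{-i}$. Let $P_z(o)$ be the probability of an outcome $o=(\nu^1,\dots,\nu^K,Y_{\le\tau_i})$ when $x_i=z$. This is an entire function of $z$. We must bound $\sum_o|\int P_z(o)\sigma(z)\,d\mu(z)|$.

Let $x^0$ be $x$ with its $i$th coordinate set to zero. Put $\bar V_t=\mathbb E_{\nu\sim\mathrm{Poi}(\lambda x^0)}V_{t,i}(\nu)$, which is a function of $Y_{<t}$. Call $o$ *good* if $\bar V_{\tau_i}<4$.

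First we bound the probability of a bad outcome. Condition on $x$ and the whole transcript, and let $t'$ be the first time with $\bar V_{t'}\ge4$. A bad outcome requires that $t'$ exists and that $V_{t',i}(\nu^j)\le1$ for every $j$. With probability at least $1/2$ we have $\nu_i^j=0$, and on that event $\nu^j$ has law $\mathrm{Poi}(\lambda x^0)$. Apply Lemma A.1 with $\Psi=\sum_{s\le t'}\psi_i^{W_s}$. For every $x_i\in[0,\gamma]$, bad outcomes have probability at most $(1-1/280)^K\le\Gamma^{-4}$.

Next we treat good outcomes. For complex $|z|\le r$, let $\mathcal L_t(z)$ be the likelihood ratio of $Y_{\le t}$ between $x_i=z$ and $x_i=0$, extended through (4). When $x_i=0$, a client's counts are $N^0+N^1+\nu$ with $\nu\sim\mathrm{Poi}(\lambda x^0)$. Given $Y_{<t}$, the next factor of $\mathcal L_t(z)$ is $1+\mathbb E[\xi_z(N_i^0)\mid Y_t]$.

Conditioning further on $N^1+\nu$ and using (9), the expected squared modulus of this factor is at most $1+\bar V_t-\bar V_{t-1}$. So $|\mathcal L_t(z)|^2e^{-\bar V_t}$ is a supermartingale when $x_i=0$. For every fixed value of the auxiliary data, optional stopping and Cauchy–Schwarz give
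$$\mathbb E_{x^0}\big[|\mathcal L_{\tau_i}(z)|\,\mathbf 1_{\rm good}\big]\le e^2.$$

The Poisson probabilities of the auxiliary data, extended to complex $z$, have total absolute value at most $e^{2K\lambda r}\le2$. Therefore $\sum_{o\text{ good}}|P_z(o)|\le2e^2$ on $|z|=r$. By Cauchy's formula, the coefficients of $z^q$ in these functions have total absolute value at most $2e^2r^{-q}$. Powers below $L$ integrate to zero against $\sigma\,d\mu$. So good outcomes contribute at most $2e^2\sum_{q\ge L}r^{-q}=O(\Gamma^{-4})$, which proves (11).

*Step 5: conclusion.* We have
$$\frac d{du}\mathbb E_u\phi=\sum_i\mathbb E_u[\phi\,\chi_i\mathbf 1_{\tau_i=n}]+\mathbb E_u\Big[\phi\sum_{i\text{ exposed}}\chi_i\Big].$$
The variable $\phi\mathbf 1_{\tau_i=n}$ is determined by $\mathcal O_i$, so (11) bounds the first sum by $O(d\Gamma^{-4})$.

For the second term, order the exposed symbols by $\tau_i$, breaking ties by index. For $j\ne i$, the variable $\chi_j\mathbf 1\{i\text{ is exposed and }j\text{ precedes }i\}$ is bounded by $2$ and determined by $\mathcal O_i$. Thus (11) controls every cross term, and
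$$\mathbb E_u\Big(\sum_{i\text{ exposed}}\chi_i\Big)^2\le4Kn\Lambda+O(d^2\Gamma^{-4}).$$
By Cauchy–Schwarz, $|\frac d{du}\mathbb E_u\phi|\le2\sqrt{Kn\Lambda}+O(1/\Gamma)$. Integrating over $[0,u_*]$ and using (8),
$$n=\Omega\Big(\frac1{u_*^2K\Lambda}\Big)=\tilde\Omega\Big(\Gamma^{-9/(2D)}\,\frac{\min\{\kappa^2/\varepsilon^2,k\}}\beta\Big).$$
Since $9/(2D)<\delta$, this and Fact III.1 prove the theorem. ∎
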